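\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{thm}{Theorem}
\newtheorem*{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[]{t-SNE separates clusters and keeps them apart}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Linderman \& Steinerberger proved that the early exaggeration phase of t-SNE shrinks clusters, and Arora, Hu \& Kothari proved that the shrunken clusters are disjoint. Both results take an exaggeration $\alpha$ that grows with the number of points $n$, and both stop while the embedding is still tiny. We follow the iteration for all time. If the data has $k$ clusters whose affinities mix at rate $\lambda$, then every constant $\alpha>(1+\sqrt k)/(2\lambda)$ contracts the clusters permanently, and this threshold is sharp. For almost every small initialization the iteration converges to an embedding in which the clusters are far apart, even if a small constant fraction of the affinity runs between clusters. For dense clusters of comparable size, the separation survives for all time after the exaggeration is switched off. We also remove a factor $\sqrt n$ from the hypothesis of the known finite-time guarantee.
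\end{abstract}

\maketitle

\section{Introduction and main results}

\subsection{Introduction.} The t-SNE algorithm of van der Maaten \& Hinton \cite{MH} turns $n$ data points into a matrix of affinities $p_{ij}$ and then moves $n$ points in the plane by gradient descent. It runs in two phases. During \emph{early exaggeration} the $p_{ij}$ are multiplied by a factor $\alpha$, usually $\alpha=12$ \cite{M}; afterwards $\alpha=1$. One would like to know that clustered data produces a clustered picture. Three things have to be shown: clusters become small, different clusters move apart, and the second phase does not undo the work of the first.

\subsection{Early exaggeration.} Let $h$ be the step size. An average row of the matrix $(np_{ij})$ sums to $1$; we write $\varepsilon$ for the largest amount that a row assigns to other clusters.

Linderman \& Steinerberger \cite{LS} assume a lower bound on the affinities inside a cluster and take $\alpha h\sim n$. They show that the cluster shrinks to diameter $O(\varepsilon+1/\alpha)$ before the embedding can leave $[-0.02,0.02]^2$. Arora, Hu \& Kothari \cite{AHK} add separation, by showing that the centroids of the clusters hardly move from their random initial positions. These positions are only about $n^{-1/2}$ apart. Accordingly, for $k\ll n^{1/5}$ clusters of comparable size, their Lemma 3.3 requires
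\begin{equation}\label{ahk}
\varepsilon+\frac1\alpha\ll\frac{1}{k^2\sqrt n\,\log n}.
\end{equation}
Cai \& Ma \cite{CM} show that for $o(n/h)$ steps the iteration is asymptotically, in $\ell^2$, a power method for the graph Laplacian. They also describe an initial stretch of the second phase during which clusters repel each other.

Less is known about long times. Jeong \& Wu \cite{JW} and Weinkove \cite{W} bound the diameter of the whole embedding along the gradient flow. Minimizers of the cost are studied in \cite{SS,AF}, and Haridas \& Murray \cite{HM} construct critical points that break the structure of the data. In a recent paper, Li \& Mossel \cite{LM} point out two gaps in the positive results: they do not cover constant $\alpha$, and they leave open whether the separation is lost once the exaggeration ends. We address both.

\subsection{Summary of main results.} Precise statements are in \S\ref{sec:main}. Here $\lambda$ is the rate at which the affinities mix inside a cluster; the hypothesis of \cite{LS} gives $\lambda=1/10$.
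\begin{enumerate}
\item \textit{A sharp threshold for the exaggeration.} For large $n$, any
$$\alpha>\frac{1+\sqrt k}{2\lambda}$$
shrinks all clusters exponentially to diameter $O(\varepsilon)$ and keeps them there forever. The error $1/\alpha$ disappears. The threshold cannot be lowered for any $k\geq2$.

\item \textit{Separation at a large scale.} The iteration converges. For almost every small initialization, clusters of comparable size end up at distance $\gtrsim(\alpha\varepsilon k)^{-1/2}$ as soon as this quantity is large. Thus $\alpha$ and $\varepsilon$ may both be independent of $n$, and so is the distance.

\item \textit{The second phase.} For dense clusters of comparable size one may then set $\alpha=1$. At all later times the clusters have diameter $O(1)$ and remain at distance $\gtrsim(\alpha\varepsilon)^{-1/2}$. We are not aware of an earlier guarantee that covers both phases in full.

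\item \textit{A fixed number of steps.} The conclusion of \cite{AHK} holds after $O(n\log n/(\alpha h))$ steps with $k^2\sqrt n$ in \eqref{ahk} replaced by $k\sqrt{\log k}$, and without the restriction $k\ll n^{1/5}$.
\end{enumerate}
As in \cite{LS,AHK,CM}, we treat gradient descent without momentum. We obtain no rate for the convergence in (2), so (3) only says that the first phase has to be long enough.

\subsection{Organization.} \S\ref{sec:tsne} fixes notation and states the theorems. \S\ref{sec:ex} gives examples and proves sharpness. \S\ref{sec:ing} contains the estimates on which the theorems rest, and \S\ref{sec:proof} proves the theorems.

\section{t-SNE: Notation and the main results}\label{sec:tsne}

\subsection{t-SNE} The affinities are numbers $p_{ij}=p_{ji}\geq0$ with $p_{ii}=0$ and $\sum_{i\neq j}p_{ij}=1$. Sums over pairs always run over ordered pairs of distinct indices. For $y=(y_1,\dots,y_n)\in(\R^2)^n$ put
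$$w(u)=\frac1{1+|u|^2},\qquad w_{ij}=w(y_i-y_j),\qquad Z=\sum_{i\neq j}w_{ij},\qquad q_{ij}=\frac{w_{ij}}Z.$$
With exaggeration $\alpha$ and step size $h$, t-SNE is the iteration $y(t+1)=y(t)^+$, where
\begin{equation}\label{step}
y_i^+=y_i+h\sum_{j\neq i}(\alpha p_{ij}-q_{ij})\,w_{ij}\,(y_j-y_i).
\end{equation}
This is gradient descent, $y^+=y-\frac h4\nabla E_\alpha(y)$, for the energy
$$E_\alpha(y)=\alpha\sum_{i\neq j}p_{ij}\log\left(1+|y_i-y_j|^2\right)+\log Z.$$
Up to an additive constant, $E_1$ is the Kullback--Leibler divergence. We abbreviate
$$\tau=\frac hn\qquad\mbox{and}\qquad\eta=\frac{\alpha h}n.$$

\subsection{Main results}\label{sec:main}
Let $\cC_1,\dots,\cC_k$ be a partition of $\{1,\dots,n\}$ with $2\leq k<n$. We write $n_a=|\cC_a|$ and $\cY_a=\{y_i:i\in\cC_a\}$, and $i\sim j$ if $i,j$ lie in the same cluster. Let
$$d=\max_i\sum_jnp_{ij}\geq1,\qquad\varepsilon=\max_i\sum_{j:\,j\not\sim i}np_{ij},\qquad K=\frac{1+\sqrt k}2\cdot\frac n{n-k}.$$
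There are three assumptions.

\medskip
\textit{1. Each cluster mixes.} Define the Laplacian and the lazy random walk of $\cC_a$ by
$$(L_ax)_i=\sum_{j\in\cC_a}np_{ij}(x_i-x_j)\qquad\mbox{and}\qquad Q_a=I-\frac{L_a}{2d}.$$
We assume that there are $B\geq1$ and $0<\lambda<2d$ such that, for all $a$, all $t\geq0$ and all $x:\cC_a\to\R$,
$$\diam(Q_a^tx)\leq B\left(1-\frac\lambda{2d}\right)^t\diam(x).$$
Here $\diam(x)$ is the diameter of the set of values of $x$. Projecting onto lines gives the same inequality for $x:\cC_a\to\R^2$. The clusters of \cite{LS} and \cite{AHK} satisfy this with $B=1$, and a spectral gap implies it as well (see \S\ref{sec:ex}).

\medskip
\textit{2. Exaggeration and step size.} We assume that $\alpha\geq1$,
$$\gamma:=\lambda-\frac K\alpha>0\qquad\mbox{and}\qquad0<h\leq\frac n{2(\alpha d+4K)}.$$

\textit{3. Small initialization and weak coupling.} Let $0<\rho\leq1/10$ satisfy
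$$\mbox{either}\quad B=1\ \mbox{ and }\ 4\lambda\rho^2\leq\gamma,\qquad\mbox{or}\quad B\rho\left(\frac{40K}\alpha+4d\rho\right)\leq\gamma.$$
We assume that
$$\diam\{y_1(0),\dots,y_n(0)\}<\frac\rho B\qquad\mbox{and}\qquad D:=\frac{2B\varepsilon}\gamma<\rho.$$
If $B=1$ and $\alpha\geq2K/\lambda$, then $\rho=1/10$ is allowed. In that case any initialization in $[-0.01,0.01]^2$ and any $\varepsilon<\lambda/40$ will do.

\medskip
We call the affinities \emph{connected} if the graph $\{p_{ij}>0\}$ is connected. This is automatic for the Gaussian affinities of \cite{MH}, which are all positive. Finally, set
$$\theta=3\alpha(\varepsilon+D^2).$$

\begin{thm}[Contraction and separation]\label{t1}
Suppose Assumptions 1--3 hold.
\begin{enumerate}
\item[(a)] For every cluster and every $t\geq0$,
$$\diam\cY_a(t)\leq\rho\left(1-\frac{\alpha h\gamma}{2n}\right)^t+\frac{2B\varepsilon}\gamma.$$
\item[(b)] If the affinities are connected, then $y(t)$ converges to a critical point of $E_\alpha$. Outside a Lebesgue null set of initializations, the limit satisfies $\nabla^2E_\alpha\geq0$ and
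$$\sum_{i\not\sim j}q_{ij}\leq\theta,\qquad\dist(\cY_a,\cY_b)\geq\left(\frac{n_an_b}{\theta\sum_cn_c^2}\right)^{1/2}-2\quad\mbox{for all }a\neq b.$$
\end{enumerate}
\end{thm}

\begin{thm}[The second phase]\label{t2}
For every $\Lambda\geq2$ there are $C,c>0$, depending only on $\Lambda$, with the following property. Suppose Assumptions 1--3 hold, the affinities are connected, $n\geq C$, $\theta\leq c$ and
$$n_a\geq\frac n\Lambda\quad\mbox{for all }a,\qquad\frac1\Lambda\leq n^2p_{ij}\leq\Lambda\quad\mbox{for all distinct }i\sim j.$$
Then for almost every initialization there is a $T_0$ such that the following holds. If at any time $T\geq T_0$ we switch to exaggeration $1$ and to any step size at most $cn$, then for all $t\geq T$ and all $a\neq b$,
$$\diam\cY_a(t)\leq C\qquad\mbox{and}\qquad\dist(\cY_a(t),\cY_b(t))\geq\frac c{\sqrt\theta}.$$
\end{thm}

\begin{thm}[A fixed number of steps]\label{t3}
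There are universal $C,c>0$ with the following property. Suppose Assumptions 1--3 hold and the $y_i(0)$ are independent and uniform on $[-\sigma,\sigma]^2$, where $0<3\sigma\leq\rho/B$. Suppose that
$$\varepsilon+\frac1\alpha\leq\frac{c\,\gamma}{M(B+\log n)},\qquad\mbox{where}\quad M=\left(\frac{nk\log k}{\min_an_a}\right)^{1/2}.$$
Then at time $T=\lceil Cn\log(Bn)/(\alpha h\gamma)\rceil$, with probability at least $0.99$,
$$\max_a\diam\cY_a(T)\leq\frac1{10}\min_{a\neq b}\dist(\cY_a(T),\cY_b(T)).$$
\end{thm}

\textit{Remarks.}
\begin{enumerate}
\item If all clusters satisfy the hypothesis of \cite{LS} and $\varepsilon<1/400$, then any $\alpha\geq20K$ gives the limiting diameter $40\varepsilon$. For $\varepsilon=0$ the clusters collapse to points. The theorem of \cite{LS} can be applied to one cluster alone. Ours uses all of them, because together they bound $Z$ from below once the embedding has spread out.
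\item The bounds on $p_{ij}$ in Theorem \ref{t2} imply Assumption 1 with $B=1$ and $\lambda=\Lambda^{-2}$. The theorem therefore applies with $\alpha$ and $\varepsilon$ constants that depend only on $\Lambda$. Our constants $C$ and $1/c$ are doubly exponential in $\Lambda$, so this result is qualitative.
\item The clusters in \cite{AHK} have size at least $n/(10k)$, so that $M\leq k\sqrt{10\log k}$. Apart from a constant factor in the largest admissible step size, Theorem \ref{t3} contains their Lemma 3.3. It does not need connected affinities.
\end{enumerate}

\section{Examples and sharpness}\label{sec:ex}

\subsection{Dense clusters.} We recall Dobrushin's formula: for a stochastic matrix $Q$,
\begin{equation}\label{dob}
\sup_x\frac{\diam(Qx)}{\diam(x)}=1-\min_{i,j}\sum_l\min(Q_{il},Q_{jl}).
\end{equation}
Suppose that $p_{ij}\geq\lambda/(nn_a)$ for all distinct $i,j\in\cC_a$, where $\lambda\leq1$. Then every entry of $Q_a$ is at least $\lambda/(2dn_a)$, and Assumption 1 holds with $B=1$. The case $\lambda=1/10$ is the hypothesis of \cite{LS}. If, as in \cite{AHK}, the bound only holds for $(1/2+\delta)n_a$ entries of each row, then any two rows share $2\delta n_a$ such columns, and we get $B=1$ with rate $2\delta\lambda$. For nearly constant affinities in each cluster we have $\lambda\approx1$, and the default $\alpha=12$ exceeds the threshold for all $k\leq500$ when $n$ is large.

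\subsection{Sparse clusters.} Suppose only that the second smallest eigenvalue of each $L_a$ is at least $\lambda_0\in(0,2d)$. Comparing $\ell^2$ and $\ell^\infty$ gives
$$\diam(Q_a^tx)\leq\min\left\{1,\sqrt n\left(1-\frac{\lambda_0}{2d}\right)^t\right\}\diam(x).$$
Since $\min\{1,X\}\leq X^s$, Assumption 1 holds with $B=n^{s/2}$ and $\lambda=s\lambda_0$ for every $0<s\leq1$. Consider, for instance, a bounded number of bounded-degree expanders of equal size. With $s=1/\log n$, Theorem \ref{t1} separates them for $\alpha\sim\log n$ and $\varepsilon\ll(\log n)^{-3/2}$. With $s=1$ it does so for constant $\alpha$ and $\varepsilon\ll1/n$.

\subsection{Sharpness.} The threshold $(1+\sqrt k)/2$ comes from a cluster of size $n/\sqrt k$. The computation is a linear stability analysis, like the one for a fully collapsed embedding in \cite{CP}.

\begin{prop}
Let $k\geq2$, let $\alpha<(1+\sqrt k)/2$ and let $n$ be large. There is a $\delta_0>0$ such that for every $0<\delta\leq\delta_0$ there are positive affinities with $k$ clusters, $B=1$, $\lambda=1-\delta$ and $\sum_{i\not\sim j}p_{ij}=\delta$ for which the following holds. At every embedding with $\max_a\diam\cY_a\leq\delta_0$ and $\sum_{i\not\sim j}q_{ij}\leq\delta_0$, the Hessian $\nabla^2E_\alpha$ has a negative eigenvalue.
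\end{prop}

Below the threshold, then, the conclusions of Theorem \ref{t1} fail even if $D$ and $\theta$ are replaced by any other quantities that tend to $0$ with $\varepsilon$.

\begin{proof}
Let $n_1=\lfloor n/\sqrt k\rfloor$ and make the other clusters as equal in size as possible. Put $p_{ij}=(1-\delta)/(n(n_a-1))$ inside $\cC_a$, and spread the mass $\delta$ evenly over the remaining pairs. Fix $n$ and a vector $v$ that is nonconstant on $\cC_1$ and zero elsewhere. As $\delta_0\to0$, uniformly over the embeddings in question, $w_{ij}\to1$ for $i\sim j$ and $w_{ij}\to0$ for $i\not\sim j$. Hence $Z\to Z_0=\sum_an_a(n_a-1)$, $\nabla Z\to0$ and
$$\nabla^2E_\alpha[v,v]\to2\left(\frac\alpha{n(n_1-1)}-\frac1{Z_0}\right)\sum_{i,j\in\cC_1}|v_i-v_j|^2.$$
This is negative for large $n$, because
$$\lim_{n\to\infty}\frac{n(n_1-1)}{Z_0}=\frac{k^{-1/2}}{k^{-1}+(1-k^{-1/2})^2/(k-1)}=\frac{1+\sqrt k}2.\qedhere$$
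\end{proof}

The distance $(\alpha\varepsilon)^{-1/2}$ is also the natural one. Take two clusters of equal size with constant affinities between them, and collapse them to two distinct points. By \eqref{step}, this is an equilibrium exactly when $\sum_{i\not\sim j}q_{ij}=\alpha\varepsilon$. The same example, without exaggeration, is computed in \cite{KLS}.

\begin{quote}
\textbf{Open problem.} How large is $T_0$ in Theorem \ref{t2} for a typical initialization? Does the separation survive the second phase for sparse clusters as well?
\end{quote}

\section{Ingredients for the proof}\label{sec:ing}

\subsection{The repulsive field} Put $g(u)=w(u)^2u$. Then \eqref{step} reads
\begin{equation}\label{step2}
y_i^+=y_i+\eta\sum_jnp_{ij}w_{ij}(y_j-y_i)+\tau F(y_i),\qquad F(x)=\frac nZ\sum_{j=1}^ng(x-y_j).
\end{equation}
In \cite{LS,AHK} the repulsion is an error term, estimated by the size of $F$. A constant field only translates a cluster, so we estimate the derivative of $F$ instead. We do so through the majorant
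$$f(u)=\max\left\{w(u)^2,\tfrac34w(u)\right\}\leq w(u).$$

\begin{lemma}[Kernel estimates]\label{l1}
For all $u,v\in\R^2$,
$$\|\nabla g(u)\|\leq f(u),\qquad|\nabla^2g(u)[v,v]|\leq18f(u)|v|^2,\qquad f(u)f(v)\leq w(u-v).$$
\end{lemma}

\begin{proof}
We use $w|u|^2=1-w$ and $w|u|\leq1/2$. The matrix $\nabla g=w^2I-4w^3uu^T$ has eigenvalues $w^2$ and $w^2(4w-3)$, and the latter lies in $[-9w/16,w^2]$. Next,
$$\nabla^2g(u)[v,v]=-8w^3\langle u,v\rangle v-4w^3|v|^2u+24w^4\langle u,v\rangle^2u$$
has norm at most $36w^3|u||v|^2\leq18w^2|v|^2$. For the last claim let $r=|u|$ and $s=|v|$. We have $1+(r+s)^2\leq(1+r^2)^2(1+s^2)^2$ and
$$4(1+r^2)(1+s^2)-3\left(1+(r+s)^2\right)=(r-s)^2+(1-2rs)^2\geq0.$$
So $w(u-v)$ dominates both $w(u)^2w(v)^2$ and $\frac34w(u)w(v)$, and one of these dominates $f(u)f(v)$.
\end{proof}

The next lemma holds wherever the clusters are located, which is what lets us go beyond a finite time window. Many points near $x$ make the sum large, but they also make $Z$ large.

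\begin{lemma}[Uniform bound on the repulsion]\label{l2}
If $\diam\cY_a\leq\rho$ for all $a$, then
$$\frac nZ\sum_{j=1}^nf(x-y_j)\leq K(1+\rho^2)\qquad\mbox{for all }x\in\R^2.$$
\end{lemma}

\begin{proof}
Put $s_a=\sum_{j\in\cC_a}f(x-y_j)\in[0,n_a]$ and $G=\sum_{a\neq b}s_as_b+\sum_an_a^2$. By Lemma \ref{l1}, $w_{ij}\geq f(x-y_i)f(x-y_j)$. We use this for $i\not\sim j$, and $w_{ij}\geq1/(1+\rho^2)$ for $i\sim j$. Since $G\geq n^2/k$, we get
$$(1+\rho^2)Z\geq G-n\geq(1-k/n)\,G.$$
It remains to show that $K_0G-n\sum_as_a\geq0$ for $K_0=(1+\sqrt k)/2$. This expression is affine in each $s_a$, so we may assume $s_a\in\{0,n_a\}$ for all $a$. Let $s=\sum_as_a$. The case $s=0$ is trivial. Otherwise at most $k-1$ of the $s_a$ vanish, so that $G\geq s^2+(n-s)^2/(k-1)$ and
$$K_0G-ns\geq(K_0-1)s^2-s(n-s)+\frac{K_0}{k-1}(n-s)^2.$$
The right-hand side is a perfect square because $4K_0(K_0-1)=k-1$.
\end{proof}

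\begin{lemma}[Hessian bounds]\label{l3}
Let $p'_{ij}\geq0$ be symmetric with row sums at most $d'/n$. Then
$$\frac h4\Big\|\nabla^2\sum_{i\neq j}\alpha p'_{ij}\log(1+|y_i-y_j|^2)\Big\|\leq2\eta d',$$
and this Hessian is positive semidefinite if all $|y_i-y_j|\leq1$. Moreover,
$$\frac h4\|\nabla^2\log Z\|\leq6\tau\Phi,\qquad\mbox{where}\quad\Phi=\frac nZ\max_i\sum_{j\neq i}f(y_i-y_j).$$
\end{lemma}

\begin{proof}
For symmetric nonnegative weights $b_{ij}$ we have $\sum b_{ij}|v_i-v_j|^2\leq4|v|^2\max_i\sum_jb_{ij}$. The Hessian of $\log(1+|u|^2)$ has eigenvalues $2w$ and $2w(2w-1)$, which gives the first two claims. Since $\nabla w=-2g$, Lemma \ref{l1} gives $|\nabla^2Z[v,v]|\leq8Z\Phi|v|^2/n$. By Cauchy--Schwarz,
$$\langle\nabla Z,v\rangle^2\leq4Z\sum_{i\neq j}w_{ij}^3|y_i-y_j|^2|v_i-v_j|^2\leq4Z\sum_{i\neq j}w_{ij}^2|v_i-v_j|^2\leq\frac{16Z^2\Phi}n|v|^2.$$
Hence $\|\nabla^2\log Z\|\leq24\Phi/n$.
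\end{proof}

\subsection{A contraction inequality} As in \cite{LS}, we view the attraction inside a cluster as an averaging operator. We measure clusters by the seminorms
$$N_a(y)=\sup_{t\geq0}\left(1-\frac\lambda{2d}\right)^{-t}\diam\left(Q_a^t\,y|_{\cC_a}\right),\qquad N=\max_aN_a.$$
Assumption 1 gives $\diam\cY_a\leq N_a(y)\leq B\diam\cY_a$, and $Q_a$ contracts $N_a$ by the factor $1-\lambda/(2d)$. Applying one $2\times2$ matrix $A$ to all points multiplies $N_a$ by at most $\|A\|$. Let $\Delta$ denote the diameter of the whole embedding. We note that Assumption 2 gives $2\eta d+8\tau K\leq1$, and in particular $\eta\gamma<1$.

\begin{lemma}[Contraction]\label{l4}
Under Assumptions 1--3, if $N(y)\leq\rho$, then
$$N(y^+)\leq\left(1-\frac{\eta\gamma}2\right)N(y)+B\eta\varepsilon\min\{1,2\Delta\}.$$
\end{lemma}

\begin{proof}
Fix a cluster $\cC_a$ and write $N=N(y)$. In \eqref{step2}, the attraction to other clusters moves each point by at most $\eta\varepsilon\min\{1/2,\Delta\}$. This accounts for the last term, and we estimate the rest.

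Suppose first that $B=1$ and $4\lambda\rho^2\leq\gamma$, so that $N_a$ is the diameter. Define $L'$ and $Q'$ like $L_a$ and $Q_a$, with $p_{ij}w_{ij}$ in place of $p_{ij}$. Then $Q'\geq(1-\rho^2)Q_a$ entrywise. By \eqref{dob}, the matrix $I-\eta L'=(1-2\eta d)I+2\eta dQ'$ contracts diameters by the factor $1-\eta\lambda(1-\rho^2)$. By Lemmas \ref{l1} and \ref{l2}, $F$ is $K(1+\rho^2)$-Lipschitz. The total factor is at most
$$1-\eta\lambda(1-\rho^2)+\tau K(1+\rho^2)\leq1-\eta\gamma+2\eta\lambda\rho^2\leq1-\eta\gamma/2.$$

In the other case, pick $x_0\in\cY_a$ and let $A=\nabla F(x_0)$, so that $\|A\|\leq K(1+\rho^2)$. The part of $y_i^+$ under consideration equals
$$((I-\eta L_a)y)_i+\tau F(x_0)+\tau A(y_i-x_0)+e_i,\qquad|e_i|\leq\eta dN^3+9\tau K(1+\rho^2)N^2.$$
The two errors come from $1-w_{ij}\leq N^2$ and from Taylor's theorem with Lemmas \ref{l1} and \ref{l2}. The matrix $I-\eta L_a=(1-2\eta d)I+2\eta dQ_a$ contracts $N_a$ by the factor $1-\eta\lambda$, and $N_a(e)\leq2B\max|e_i|$. As $N\leq\rho\leq1/10$, the total factor is at most
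$$1-\eta\gamma+\eta B\rho\left(\frac{20K}\alpha+2d\rho\right)\leq1-\frac{\eta\gamma}2.\qedhere$$
\end{proof}

\subsection{Stable equilibria} Critical points need not separate anything: the embedding in which all points coincide is critical. The second derivative rules out such examples. The following lemma holds for arbitrary affinities and an arbitrary partition. Its first step, dilating the embedding, appears for $\alpha=1$ in \cite{W}.

\begin{lemma}[Stability forces separation]\label{l5}
If $\nabla E_\alpha(y)=0$ and $\nabla^2E_\alpha(y)\geq0$, then
$$\sum_{i\not\sim j}q_{ij}\leq3\alpha\Big(\sum_{i\not\sim j}p_{ij}+\sum_{i\sim j}p_{ij}|y_i-y_j|^2\Big).$$
\end{lemma}

\begin{proof}
Differentiating $E_\alpha(sy)$ at $s=1$ gives
\begin{equation}\label{vir}
\sum_{i\neq j}q_{ij}(1-w_{ij})=\alpha\sum_{i\neq j}p_{ij}(1-w_{ij}).
\end{equation}
Now translate one cluster by $v\in\R^2$. The Laplacian of the energy in $v$ is nonnegative at $v=0$. The Laplacians of $\log(1+|u|^2)$ and $w(u)$ are $4w^2$ and $4w^2(1-2w)$, and the Laplacian of $\log Z$ is at most that of $Z$ divided by $Z$. Summing over the clusters, we obtain
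\begin{equation}\label{lap}
\sum_{i\not\sim j}q_{ij}w_{ij}(2w_{ij}-1)\leq\alpha\sum_{i\not\sim j}p_{ij}w_{ij}^2.
\end{equation}
Observe that $1=w(2w-1)+(1+2w)(1-w)\leq w(2w-1)+3(1-w)$. Adding three times \eqref{vir} to \eqref{lap} therefore yields
$$\sum_{i\not\sim j}q_{ij}\leq\alpha\sum_{i\not\sim j}p_{ij}\left(w_{ij}^2+3-3w_{ij}\right)+3\alpha\sum_{i\sim j}p_{ij}(1-w_{ij}).$$
The claim follows from $w^2\leq3w$ and $1-w(u)\leq|u|^2$.
\end{proof}

\subsection{A confinement principle} When $\alpha=1$, repulsion can win at short range and the clusters inflate. We need a bound on their size that depends neither on $n$ nor on time. The outermost point may well move outwards, so the convex hull argument of \cite{LS} is not available. Instead we control the center of mass of every subset at once. This is in the spirit of mass comparison for aggregation--diffusion equations \cite{KY}; see \cite{BCY} for confinement results for other attractive--repulsive systems.

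For $R>0$ let
$$\Psi(\varphi)=R\left(1-\varphi^{3/2}-(1-\varphi)^{3/2}\right),\qquad0\leq\varphi\leq1.$$
We call $x_1,\dots,x_m\in\R^2$ \emph{$R$-confined} if
$$\Big|\frac1m\sum_{i\in I}x_i\Big|\leq\Psi\left(\frac{|I|}m\right)\qquad\mbox{for all }I\subseteq\{1,\dots,m\}.$$
This is a convex condition, and it forces $\sum x_i=0$. By concavity, $\Psi(\varphi)\leq3R\varphi/2$ for all $\varphi$, and $\Psi(\varphi)\geq R\varphi/2$ for $\varphi\leq1/2$. Hence confined points satisfy $|x_i|\leq3R/2$. Conversely, points with $\sum x_i=0$ and $|x_i|\leq R/2$ are confined.

\begin{lemma}[Confinement]\label{l6}
Let $x_1,\dots,x_m$ be $R$-confined, let $\tau,\kappa,A,r_0>0$, and let
$$x_i^+=x_i+\frac\tau m\sum_{j\neq i}(\kappa+\beta_{ij})(x_j-x_i)+\tau e_i.$$
Suppose that $\beta_{ij}=\beta_{ji}$, that $|\beta_{ij}|\leq A$, that $\beta_{ij}\geq0$ whenever $|x_i-x_j|>r_0$, and that $\sum e_i=0$. If
$$\tau(\kappa+2A)\leq1\qquad\mbox{and}\qquad\max_i|e_i|+\frac{192Ar_0^3}{R^2}\leq\frac{\kappa R}2,$$
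then $x_1^+,\dots,x_m^+$ are $R$-confined.
\end{lemma}

\begin{proof}
We have $\sum x_i^+=0$, so by passing to complements it suffices to treat sets $I$ with $0<\varphi=|I|/m\leq1/2$. Fix a unit vector and let $\xi_i$ be the component of $x_i$ in its direction. Let
$$\zeta=\Psi(\varphi)-\frac1m\sum_{i\in I}\xi_i\geq0$$
be the slack. We must show that $\frac1m\sum_I\xi_i$ increases by at most $\zeta$. Interactions inside $I$ cancel, so the increase is at most
\begin{equation}\label{inc}
\tau\Big(-\kappa(\Psi(\varphi)-\zeta)+W+\varphi\max_i|e_i|\Big),\qquad W=\frac1{m^2}\sum_{i\in I,\,j\notin I}\beta_{ij}(\xi_j-\xi_i).
\end{equation}
Put $u_i=\Psi'(\varphi)-\xi_i$ for $i\in I$ and $u_j=\xi_j-\Psi'(\varphi)$ for $j\notin I$, so that $\xi_j-\xi_i=u_i+u_j$. Let $J$ be a subset either of $I$ or of its complement, and let $s=|J|/m$. We apply the hypothesis to $I\setminus J$ or to $I\cup J$, respectively. Since $\Psi''\leq-\frac34R(\varphi+s)^{-1/2}$ on $(0,\varphi+s)$, Taylor's theorem gives in both cases
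\begin{equation}\label{sub}
\frac1m\sum_{l\in J}u_l\leq\zeta-\frac{3R}8\frac{s^2}{\sqrt{\varphi+s}}.
\end{equation}
In particular, $\frac1m\sum(u_l)_+\leq\zeta$, whether the sum runs over $I$ or over its complement.

For $i\in I$ and $j\notin I$ we claim that
$$\beta_{ij}(u_i+u_j)\leq A(u_i)_++A(u_j)_++Ar_0\mathbf 1\{u_i\geq-2r_0,\ u_j\geq-2r_0\}.$$
This is clear if $u_i+u_j\geq0$. If $u_i+u_j<-r_0$, then $\beta_{ij}\geq0$ and the left side is at most $0$. In the remaining case the left side is at most $Ar_0$, and if one of $u_i,u_j$ is below $-2r_0$, then the other exceeds $r_0$. This proves the claim. Let $ms_1$ and $ms_2$ count the indices with $u_l\geq-2r_0$ inside and outside $I$, respectively. Then
$$W\leq A\zeta+Ar_0s_1s_2.$$
If $r_0\min\{s_1,s_2\}\leq\zeta$, then $W\leq2A\zeta$. Otherwise \eqref{sub} gives, for $s=s_1$ and for $s=s_2$,
$$\frac{3R}8\frac{s^2}{\sqrt{\varphi+s}}\leq\zeta+2r_0s\leq3r_0s,\qquad\mbox{so}\quad s^2\leq\omega^2(\varphi+s)\quad\mbox{with}\quad\omega=\frac{8r_0}R.$$
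Hence $s_1\leq\min\{\varphi,\omega\sqrt{2\varphi}\}$ and $s_2\leq\omega\sqrt\varphi+\omega^2$, which gives $s_1s_2\leq3\omega^2\varphi$. In either case $W\leq2A\zeta+192Ar_0^3\varphi/R^2$. Thus \eqref{inc} is at most
$$\tau(\kappa+2A)\zeta+\tau\varphi\left(-\frac{\kappa R}2+\frac{192Ar_0^3}{R^2}+\max_i|e_i|\right)\leq\zeta.\qedhere$$
\end{proof}

\section{Proof of the main results}\label{sec:proof}

\subsection{Proof of Theorem \ref{t1}} Lemma \ref{l4} traps the iteration in a convex set on which all clusters are small. On that set the energy is coercive up to translations and has a small Hessian. The iteration therefore converges, almost always to a point where Lemma \ref{l5} applies. We use two published facts about gradient descent $y^+=y-s\nabla E(y)$.
\begin{enumerate}
\item[(F1)] If $E$ is real analytic, then every bounded orbit along which $E(y^+)\leq E(y)-\frac s2|\nabla E(y)|^2$ converges \cite[Theorem 3.2]{AMA}.
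\item[(F2)] Let $\Omega$ be open, convex and mapped into itself, and let $E\in C^2(\Omega)$ satisfy $s\sup_\Omega\|\nabla^2E\|<1$. Then the points of $\Omega$ whose orbit converges to a critical point in $\Omega$ at which $\nabla^2E$ has a negative eigenvalue form a null set \cite{PP}, \cite[Theorem 2]{Lee}.
\end{enumerate}

\begin{proof}
The set $\Omega=\{N<\rho\}$ is open and convex, and it contains $y(0)$. On $\Omega$, Lemma \ref{l4} gives
$$N(y^+)-D\leq(1-\eta\gamma/2)(N(y)-D).$$
Since $D<\rho$, the set $\Omega$ is mapped into itself, and (a) follows by iteration.

By Lemmas \ref{l2} and \ref{l3}, we have $\frac h4\|\nabla^2E_\alpha\|\leq2\eta d+7\tau K<1$ on $\Omega$. As $\Omega$ is convex, it follows that
\begin{equation}\label{desc}
E_\alpha(y^+)\leq E_\alpha(y)-\frac h8|\nabla E_\alpha(y)|^2.
\end{equation}
On $\Omega$ we also have $Z\geq(n^2/k-n)/(1+\rho^2)>0$. Hence $|y_i-y_j|$ stays bounded whenever $p_{ij}>0$. The affinities are connected and $\sum y_i$ is conserved, so the orbit is bounded. By (F1) it converges. The limit is a critical point with $N\leq D$, so it lies in $\Omega$. By (F2), it satisfies $\nabla^2E_\alpha\geq0$ for almost every initialization. Lemma \ref{l5} now gives $\sum_{i\not\sim j}q_{ij}\leq3\alpha(\varepsilon+D^2)=\theta$.

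The bound on distances is trivial if $\theta>1/2$. If $\theta\leq1/2$, then $Z\leq2\sum_{i\sim j}w_{ij}\leq2\sum_cn_c^2$, and therefore
$$\frac{2n_an_b}{1+(\dist(\cY_a,\cY_b)+2D)^2}\leq\sum_{i\not\sim j}w_{ij}\leq\theta Z\leq2\theta\sum_cn_c^2.$$
Since $D<1/10$, this implies the claim.
\end{proof}

\subsection{Proof of Theorem \ref{t2}} We exhibit three conditions that hold at the time of the switch and that reproduce each other. Low energy bounds $Z$ from below, which limits the range over which repulsion can beat attraction. Lemma \ref{l6} then keeps the clusters bounded. Bounded clusters that are far apart move like point masses, and these cannot approach each other.

\begin{proof}
Let $\mu_a$ be the centroid of $\cY_a$ and $m_a=n_a/n\geq1/\Lambda$. Put
$$z=\frac Z{n^2}\leq1,\qquad r=\min_{a\neq b}|\mu_a-\mu_b|,\qquad U=\sum_{a<b}\frac{m_am_b}{|\mu_a-\mu_b|^2},$$
so that $(\Lambda r)^{-2}\leq U\leq r^{-2}$. In this proof $h=\tau n$ is the step size of the second phase. All constants depend only on $\Lambda$ and are chosen in the following order: $z_0$ in Step 1, then $R\geq2$ in Step 2, then a small $c_1\leq1/(2\Lambda)$ in Step 3. We set $S=c_1\theta^{-1/2}$ and note that $\varepsilon\leq\theta=c_1^2/S^2$. Last, we take $n$ large and $\theta,\tau$ small; in particular, $S$ is large and $\varepsilon$ is small.

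Call an embedding \emph{good} if
\begin{enumerate}
\item[(G1)] for each $a$, the points $y_i-\mu_a$ with $i\in\cC_a$ are $R$-confined;
\item[(G2)] $U\leq4/S^2$;
\item[(G3)] $E_1\leq\log(2n^2)$.
\end{enumerate}
A good embedding has $\diam\cY_a\leq3R$ and $r\geq S/(2\Lambda)\geq6R$. Hence $\dist(\cY_a,\cY_b)\geq r/2\geq S/(4\Lambda)$, and it suffices to show that $y(t)$ is good for all $t\geq T$. We note that (G1) alone gives the crude bound
\begin{equation}\label{crude}
z\geq\frac{1/\Lambda-1/n}{1+9R^2}\geq\frac1{20\Lambda R^2}.
\end{equation}

By Theorem \ref{t1}, for almost every initialization and all large $T$, the clusters of $y(T)$ have diameter below $1/10$, and $r\geq\theta^{-1/2}/\Lambda-3\geq S$. This gives (G1) and (G2). By \eqref{desc}, $E_\alpha(y(T))\leq E_\alpha(y(0))\leq\alpha\log2+\log n^2$. Since $E_1=E_\alpha/\alpha+(1-1/\alpha)\log Z$, we also have (G3). Now let $y$ be good, and let $y^+$ be the result of a step with exaggeration $1$.

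\medskip
\textit{Step 1: $z\geq z_0$, where $z_0>0$ does not depend on $R$.} Condition (G3) says that $\sum p_{ij}\log(z/w_{ij})\leq\log2$. By \eqref{crude} and the smallness of $\varepsilon$,
$$\sum_{i\neq j}p_{ij}\log_+\frac{w_{ij}}z\leq\sum_{i\sim j}\frac\Lambda{n^2}\frac{w_{ij}}z+\varepsilon\log\frac1z\leq\Lambda+1.$$
Hence $\sum p_{ij}\log_+(z/w_{ij})\leq\Lambda+2$. Let $\Gamma=e^{2\Lambda+4}$ and $\ell=(\Gamma/z)^{1/2}\geq1$. By Markov's inequality, the pairs with $z/w_{ij}\leq\Gamma$ have $p$-mass at least $1/2$, and they satisfy $|y_i-y_j|\leq\ell$. Those within clusters have mass at least $1/4$, so there are at least $n^2/(4\Lambda)$ of them. Some disk of radius $\ell$ therefore contains at least $n/(4\Lambda)$ points.

Let $\nu(s)$ count the pairs with $|y_i-y_j|\leq s$. For $1\leq s\leq\ell$, the disk can be split into at most $16\ell^2/s^2$ sets of diameter at most $s$. Cauchy--Schwarz gives
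$$\nu(s)\geq\frac{n^2s^2}{256\Lambda^2\ell^2}-n\geq\frac{n^2s^2}{512\Lambda^2\ell^2},$$
where the last step uses \eqref{crude} and that $n$ is large. Consequently,
$$Z=\int_0^\infty\frac{2s\,\nu(s)}{(1+s^2)^2}\,ds\geq\int_1^\ell\frac{\nu(s)}{2s^3}\,ds\geq\frac{n^2\log\ell}{1024\Lambda^2\ell^2}.$$
Since $Z=n^2\Gamma/\ell^2$, we conclude that $\log\ell\leq1024\Lambda^2\Gamma$. Thus $z\geq z_0:=\exp(-2048\Lambda^2\Gamma)$.

\medskip
\textit{Step 2: $y^+$ satisfies (G1).} For $i\in\cC_a$, the points $x_i=y_i-\mu_a$ move as in Lemma \ref{l6}, with $m=n_a$ and
$$\kappa+\beta_{ij}=m_a\left(n^2p_{ij}-\frac{w_{ij}}z\right)w_{ij}.$$
The term $\tau e_i$ is the displacement caused by the other clusters, minus its mean over $\cC_a$. Since $|g(u)|\leq|u|^{-3}$, we have $|e_i|\leq\varepsilon+16/(z_0r^3)$. Choose
$$r_0=\left(\frac{2\Lambda}{z_0}\right)^{1/2},\qquad A=\Lambda+\frac1{z_0}+1,\qquad\kappa=\frac1{20\Lambda^2R^2}.$$
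Then $|\beta_{ij}|\leq A$. If $|x_i-x_j|>r_0$, then $w_{ij}/z\leq1/(2\Lambda)$, while $w_{ij}\geq1/(10R^2)$; hence $\beta_{ij}\geq0$. We now fix $R$ so large that
$$\frac{192Ar_0^3}{R^2}\leq\frac1{80\Lambda^2R}=\frac{\kappa R}4.$$
For small $\theta$ and $\tau$ we have $|e_i|\leq\kappa R/4$ and $\tau(\kappa+2A)\leq1$, so Lemma \ref{l6} applies.

\medskip
\textit{Step 3: $y^+$ satisfies (G2).} Forces inside a cluster do not move its centroid. For $i\in\cC_a$ and $j\in\cC_b$, the vector $y_i-y_j$ is within $3R\leq r/2$ of $\mu_a-\mu_b$. Moreover, $g(u)=u/|u|^4+O(|u|^{-5})$. Averaging \eqref{step2} over $\cC_a$ therefore gives, with universal implied constants,
\begin{equation}\label{cent}
\mu_a^+-\mu_a=\frac\tau z\left(V_a+O\left(\frac R{r^4}+\frac\varepsilon r\right)\right),\qquad V_a=\sum_{b\neq a}m_b\frac{\mu_a-\mu_b}{|\mu_a-\mu_b|^4}.
\end{equation}
Since $|V_a|\leq r^{-3}$ and $\tau$ is small, no centroid moves by more than $1$. If $r\geq S$, then $r^+\geq S/2$ and (G2) follows.

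Suppose that $r<S$, so that $\varepsilon\leq c_1^2/r^2$. We show that $U$ decreases. Let $\mu_a,\mu_b$ be a closest pair, let $v=(\mu_a-\mu_b)/r$, and let $H=\{l:\langle\mu_l-\mu_a,v\rangle\geq0\}$. Then $a\in H$ and $b\notin H$. Interactions inside $H$ cancel, and all remaining terms have the same sign:
$$\sum_{l\in H}m_l\langle V_l,v\rangle=\sum_{l\in H,\,l'\notin H}m_lm_{l'}\frac{\langle\mu_l-\mu_{l'},v\rangle}{|\mu_l-\mu_{l'}|^4}\geq\frac1{\Lambda^2r^3}.$$
By Cauchy--Schwarz, $\sum_lm_l|V_l|^2\geq\Lambda^{-4}r^{-6}$. We have $\nabla_{\mu_l}U=-2m_lV_l$, and the second derivatives of $|u|^{-2}$ are $O(r^{-4})$ along the step. So \eqref{cent} gives
$$U^+-U\leq\frac\tau{zr^6}\left(-\frac2{\Lambda^4}+O\left(\frac Rr+c_1^2+\frac\tau{z_0r^4}\right)\right).$$
This is negative if $c_1$, and then $\theta$ and $\tau$, are small.

\medskip
\textit{Step 4: $y^+$ satisfies (G3).} Condition (G1) is convex, so \eqref{crude} holds on the segment from $y$ to $y^+$. We have $\Phi\leq1/z$ and $d\leq\Lambda+1$. By Lemma \ref{l3}, on this segment
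$$\frac h4\|\nabla^2E_1\|\leq2\tau(\Lambda+1)+120\tau\Lambda R^2\leq1.$$
Hence $E_1(y^+)\leq E_1(y)$, and $y^+$ is good.
\end{proof}

\subsection{Proof of Theorem \ref{t3}} We follow \cite{AHK} in tracking the centroids. They bound the drift of a centroid in the worst case. We use instead that the drift is an odd function of the initialization with a small Lipschitz constant, so that it concentrates around $0$. This is where the factor $\sqrt n$ is gained.

\begin{proof}
We choose $C$ large and then $c$ small. Put $r=\sigma/\sqrt{kn}$ and $\delta=T(2\eta\varepsilon+12\tau)$. Since $\eta T\leq(C+1)(B+\log n)/\gamma$ and $M\geq1$, the hypothesis gives
$$\delta\leq\frac{12(C+1)c}M\leq1\qquad\mbox{and}\qquad\frac{B\varepsilon}\gamma\leq\frac cM\leq\frac1{16}.$$

\textit{The embedding stays small.} As long as $\Delta\leq1$ we have $Z\geq n(n-1)/2$, hence $\Phi\leq2$ and $|F(y_i)|\leq2\Delta$. The attraction replaces each point by a convex combination of the points, so $\Delta^+\leq(1+4\tau)\Delta$. As $4\tau T\leq1$, we get $\Delta(t)\leq e/10<1$ for all $t\leq T$ and all initializations in the cube.

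\medskip
\textit{The centroids drift little.} The Jacobian of step $t$ is the symmetric matrix $J_t=I-\frac h4\nabla^2E_\alpha=I-H_t-H_t'$, where $H_t$ comes from the attraction inside clusters. By Lemma \ref{l3}, $0\leq H_t\leq I$ and $\|H_t'\|\leq\delta/T$. If $u\in(\R^2)^n$ is constant on each cluster, then $H_tu=0$. For $t\leq T$ it follows that
$$|J_0J_1\cdots J_{t-1}u-u|\leq\sum_{s<t}\|J_0\cdots J_{s-1}\|\,|J_su-u|\leq\delta e^\delta|u|\leq3\delta|u|.$$
The vector on the left is the gradient of $\langle u,y(t)-y(0)\rangle$ with respect to $y(0)$. Hence each coordinate of $\mu_a(t)-\mu_a(0)$ is a $3\delta/\sqrt{n_a}$-Lipschitz function on the cube. It has mean zero, because the map \eqref{step} is odd. Likewise, each coordinate of $\mu_a(0)$ is $1/\sqrt{n_a}$-Lipschitz with mean zero.

The uniform measure on the cube is the image of a standard Gaussian under a $\sigma$-Lipschitz map. By Gaussian concentration \cite[Theorem 5.5]{BLM}, an $L$-Lipschitz function with mean zero on the cube is therefore sub-Gaussian with variance factor $L^2\sigma^2$. We take the maximum over $2k$ coordinates and use $Mr=\sigma(\log k/\min_an_a)^{1/2}$. For a universal $C_0$ and all $t\leq T$, this gives
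\begin{equation}\label{conc}
\mathbb E\max_a|\mu_a(t)-\mu_a(0)|\leq C_0\delta Mr\qquad\mbox{and}\qquad\mathbb E\max_a|\mu_a(t)|\leq C_0Mr.
\end{equation}

\textit{The clusters shrink.} We insert $\Delta\leq2N+2\max_a|\mu_a|$ into Lemma \ref{l4} and obtain
$$N(y^+)\leq(1-\eta\gamma/4)N(y)+4B\eta\varepsilon\max_a|\mu_a|.$$
Taking expectations, iterating, and using $\sigma\leq nr$,
\begin{equation}\label{shr}
\mathbb E\,N(y(T))\leq3B\sigma e^{-\eta\gamma T/4}+\frac{16B\varepsilon}\gamma C_0Mr\leq\left(3(Bn)^{1-C/4}+16C_0c\right)r.
\end{equation}
For suitable $C$ and $c$, both \eqref{shr} and the first bound in \eqref{conc} are at most $10^{-6}r$. By Markov's inequality, with probability at least $0.998$ all diameters and all drifts at time $T$ are at most $r/1000$.

\medskip
\textit{The centroids start apart.} The two coordinates of $\mu_a(0)$ are independent and log-concave with variance $\sigma^2/(3n_a)$. A log-concave density on $\R$ with variance $1$ is bounded by $1$ \cite[Lemma 5.5]{LV}, so $\mu_a(0)$ has density at most $3n_a/\sigma^2$. Hence two of the initial centroids are within $r/40$ of each other with probability at most
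$$\sum_{a<b}\frac{3\min\{n_a,n_b\}}{\sigma^2}\cdot\frac{\pi r^2}{1600}\leq\frac{3\pi}{3200}<0.003.$$
Altogether, with probability at least $0.99$ the clusters at time $T$ have diameter at most $r/1000$ and mutual distance at least $r/40-4r/1000>r/100$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AMA} P.-A. Absil, R. Mahony and B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, SIAM J. Optim. 16 (2005), 531--547.

\bibitem{AHK} S. Arora, W. Hu and P. K. Kothari, An analysis of the t-SNE algorithm for data visualization, COLT 2018; arXiv:1803.01768.

\bibitem{AF} A. Auffinger and D. Fletcher, Equilibrium distributions for t-distributed stochastic neighbour embedding, preprint, 2023.

\bibitem{BCY} D. Balagu\'e, J. A. Carrillo and Y. Yao, Confinement for repulsive-attractive kernels, Discrete Contin. Dyn. Syst. Ser. B 19 (2014), 1227--1248.

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, Concentration Inequalities, Oxford University Press, 2013.

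\bibitem{CM} T. T. Cai and R. Ma, Theoretical foundations of t-SNE for visualizing high-dimensional clustered data, J. Mach. Learn. Res. 23 (2022); arXiv:2105.07536.

\bibitem{CP} M. \'A. Carreira-Perpi\~n\'an, The elastic embedding algorithm for dimensionality reduction, ICML 2010.

\bibitem{HM} N. Haridas and R. Murray, On the abundance of critical points of the t-SNE energy, arXiv:2609.04379.

\bibitem{JW} S. Jeong and H.-T. Wu, Convergence analysis of t-SNE as a gradient flow for point cloud on a manifold, arXiv:2401.17675.

\bibitem{KY} I. Kim and Y. Yao, The Patlak--Keller--Segel model and its variations: properties of solutions via maximum principle, SIAM J. Math. Anal. 44 (2012), 568--602.

\bibitem{KLS} D. Kobak, G. Linderman, S. Steinerberger, Y. Kluger and P. Berens, Heavy-tailed kernels reveal a finer cluster structure in t-SNE visualisations, arXiv:1902.05804.

\bibitem{Lee} J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht, First-order methods almost always avoid strict saddle points, Math. Program. 176 (2019), 311--337.

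\bibitem{LM} R. Li and E. Mossel, Some theoretical limitations of t-SNE, arXiv:2604.13295.

\bibitem{LS} G. C. Linderman and S. Steinerberger, Clustering with t-SNE, provably, SIAM J. Math. Data Sci. 1 (2019), 313--332; arXiv:1706.02582.

\bibitem{LV} L. Lov\'asz and S. Vempala, The geometry of logconcave functions and sampling algorithms, Random Structures Algorithms 30 (2007), 307--358.

\bibitem{M} L. van der Maaten, Accelerating t-SNE using tree-based algorithms, J. Mach. Learn. Res. 15 (2014), 3221--3245.

\bibitem{MH} L. van der Maaten and G. Hinton, Visualizing data using t-SNE, J. Mach. Learn. Res. 9 (2008), 2579--2605.

\bibitem{PP} I. Panageas and G. Piliouras, Gradient descent only converges to minimizers: non-isolated critical points and invariant regions, ITCS 2017.

\bibitem{SS} U. Shaham and S. Steinerberger, Stochastic Neighbor Embedding separates well-separated clusters, arXiv:1702.02670.

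\bibitem{W} B. Weinkove, Stochastic neighborhood embedding and the gradient flow of relative entropy, arXiv:2409.16963.

\end{thebibliography}

\end{document}
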